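# The Price of Polynomial Time in Policy Transfer with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent holds a library of $k$ solved tasks and has a generative model of a new task, which is one of them. How many queries does it need to transfer a near-optimal policy? Each library has its own optimum $n^*$, and existing transfer algorithms can exceed it by a factor close to $k$. We determine how closely a polynomial-time agent can approach $n^*$. First, we give an algorithm that finds a $2\epsilon$-optimal policy with $O((n+\sqrt{Hn}/\epsilon)\log k)$ queries, where $H$ is the horizon and $n=n^*+H$. It needs no separation between tasks, and the bound is free of the numbers of states and actions. Then, we show that the square-root term cannot be improved by any power of $\epsilon$, unless 3SAT with $m$ clauses has a randomized $2^{O(m^{7/8})}$-time algorithm. Hence the optimum is efficiently attainable, up to a logarithm, when $n^*\ge H/\epsilon^2$. Between $H$ and that threshold, the efficient cost is the geometric mean of $n^*$ and $H/\epsilon^2$. If the policy must be near-optimal in every state, the efficient cost at constant horizon is $n^*/\epsilon$ for stochastic policies, and no polynomial in $n^*$ suffices for deterministic ones. Finally, we extend the algorithm to online interaction and to tasks drawn from a known Markov chain.

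## 1. Introduction

One way to reuse knowledge in reinforcement learning (RL) is to spend a few samples finding out how a new task relates to those already solved, and then transfer a policy (Dyagilev et al., 2008; Brunskill & Li, 2013). The cost of this step depends on which state-action pairs are sampled. A library may offer queries that rule out many tasks at once. It may also contain tasks that never need to be told apart, because one policy serves them all.

Tirinzoni et al. (2020) raised the problem of using the library to minimize this cost. Their algorithm, PTUM, queries the pair that best separates some two surviving tasks. This rule can be far from optimal. Take one state and $k$ actions, where action $i$ pays $1$ in task $i$ and $0$ in the others. Add $\lceil\log_2k\rceil$ actions that pay $0$ or $1/2$ according to the bits of the task index. PTUM prefers the first kind of action and needs order $k$ queries, although $\lceil\log_2k\rceil$ suffice.

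The natural benchmark is the number $n^*$ of queries used by the best strategy *for the given library*. With unlimited computation, an agent could search for that strategy. The difficulty is computational, since there are exponentially many query strategies and exponentially many policies to transfer. We address two questions: (1) how close to $n^*$ can a polynomial-time agent get on every library? (2) can it also take near-optimal advantage of a prediction of the next task?

In Section 3, we give an algorithm that chooses each query by linear programming. In Section 4, we prove conditional lower bounds with matching exponents. The table summarizes both, for constant horizon. It ignores logarithms, constant factors in the accuracy, and arbitrarily small powers of $\epsilon$.

| Requirement on the transferred policy | Queries needed in polynomial time |
|---|---|
| $\epsilon$-optimal from the initial distribution | $n^*+\sqrt{n^*}/\epsilon$ |
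| $\epsilon$-optimal in every state, stochastic | $n^*/\epsilon$ |
| $\epsilon$-optimal in every state, deterministic | superpolynomial in $n^*$, even for constant $\epsilon$ |

The last row is the finite-horizon form of the criterion of Tirinzoni et al. (2020). Under that criterion, no efficient sampling rule can be competitive. In Section 5, we answer the second question with a variant that competes with the best *expected* number of queries under a given prior.

## 2. Preliminaries

A task $\theta$ is a Markov decision process (MDP) with horizon $H$. The states are divided into $H$ layers, and each state has a finite, nonempty set of actions. Let $\mathcal X$ be the set of state-action pairs. Playing $x\in\mathcal X$ yields an outcome $y\sim p_\theta(\cdot|x)$ from a finite set. It consists of a reward in $[0,1/H]$ and, before the last layer, a state of the next layer. Values therefore lie in $[0,1]$. All tasks share the states, the actions, and a known distribution $\mu$ on the first layer.

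A policy is a stochastic Markov policy, or a finite mixture of such policies from which one is drawn at the start of an episode. We use the usual value functions and omit the state when it is drawn from $\mu$. The *loss*, the *all-state loss* and the *gap* are
$$\rho_\theta(\pi)=V^*_\theta-V^\pi_\theta,\qquad \rho^\infty_\theta(\pi)=\max_s\big(V^*_\theta(s)-V^\pi_\theta(s)\big),\qquad g_\theta(s,a)=V^*_\theta(s)-Q^*_\theta(s,a).$$

The *occupancy* of a policy is the vector $d$ of probabilities of visiting each pair, so its entries sum to $H$. The occupancies of an MDP form a polytope defined by the linear flow constraints. Each $d$ in this polytope is attained by the policy $\pi_d(a|s)\propto d(s,a)$.

**Transfer Setting.** A library $\mathcal L$ is a set $\Theta$ of $k\ge2$ tasks, given as explicit tables of rational numbers of total length $|\mathcal L|$. The target $\theta^*\in\Theta$ is unknown. An agent adaptively queries pairs $x$, observes independent outcomes $y\sim p_{\theta^*}(\cdot|x)$, and returns a policy $\hat\pi$. Throughout, $\epsilon,\delta\in(0,1)$.

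**Definition 1 (Optimal sample complexity).** *$n^*(\epsilon)$ is the least $n$ such that some agent, with unlimited computation and at most $n$ queries, has $\mathbb E_\theta[\rho_\theta(\hat\pi)]\le\epsilon$ for all $\theta\in\Theta$. We define $n^*_\infty(\epsilon)$ in the same way with $\rho^\infty$. We define $n^*_{\rm on}(\epsilon)$ like $n^*(\epsilon)$, with online episodes in place of queries.*

An $(\epsilon,\delta)$-PAC agent has expected loss at most $\epsilon+\delta$, so it needs at least $n^*(\epsilon+\delta)$ queries. We call an agent *efficient* if its running time is polynomial in the length of its input and in $1/\epsilon$. Sampling all pairs equally often shows that the three optima are polynomial in $|\mathcal L|$ and $1/\epsilon$, with standard PAC exploration taking the place of uniform sampling in the online case.

## 3. Policy Transfer in Polynomial Time

The loss of one policy across several tasks is not a convex function of the policy. We avoid this obstacle by planning in a single *reference* MDP $\bar p$ and charging each task for its distance from the reference.

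**Definition 2 (Information against a reference).** *For a task $\theta$ and a pair $x$, let*
$$\mathcal I_\theta(x)=\sum_y\frac{(p_\theta(y|x)-\bar p(y|x))^2}{p_\theta(y|x)+\bar p(y|x)},$$
*with $0/0=0$. For a nonnegative vector $d$ on $\mathcal X$, let*
$$\mathcal I_\theta(d)=\sum_xd(x)\mathcal I_\theta(x),\qquad g_\theta(d)=\sum_xd(x)g_\theta(x),\qquad U_\theta(d)=1.1\,g_\theta(d)+100\,\mathcal I_\theta(d).$$

If $d$ is an occupancy of the reference, the linear function $U_\theta(d)$ bounds the loss of $\pi_d$ in task $\theta$ (Lemma 3).

**Definition 3 (Plan).** *A plan of level $N$ consists of a threshold $v\in\mathbb R$, an occupancy $d$ of $\bar p$, and a distribution $q$ on $\mathcal X$, such that for all $\theta\in\Theta$*
$$U_\theta(d)\le1.5\,\epsilon+\epsilon N\,\mathcal I_\theta(q)\qquad\text{if }V^*_\theta\le v,\tag{1}$$
$$N\,\mathcal I_\theta(q)\ge1\qquad\text{if }V^*_\theta>v.\tag{2}$$

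Thus, whenever $\pi_d$ is poor for a task, queries drawn from $q$ separate that task from the reference.

### 3.1 The PTLP Algorithm

Algorithm 1 describes Policy Transfer by Linear Programming (PTLP). It takes a prior $w$ with smallest entry $w_{\min}>0$. In this section $w$ is uniform.

> **Algorithm 1: PTLP**
>
> **Input:** library, prior $w$, accuracy $\epsilon$, confidence $\delta$.
>
> Set $w_1=w$, $N=1$ and $L=\lceil2\ln(1/(w_{\min}\delta^2))\rceil$. Let $\mathcal D$ be an empty list. For $t=1,2,\dots$:
> 1. Set $\bar p_t=\sum_\theta w_t(\theta)p_\theta$.
> 2. While $\bar p_t$ has no plan of level $N$, double $N$. Take a plan $(v_t,d_t,q_t)$ and append $(v_t,\pi_{d_t})$ to $\mathcal D$.
> 3. Query $x_t\sim q_t$, observe $y_t$, and set $w_{t+1}(\theta)\propto w_t(\theta)p_\theta(y_t|x_t)$.
> 4. If $|\mathcal D|=3NL$, delete the $NL$ entries with the smallest thresholds and return the uniform mixture of the remaining policies.

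**Step 1. Forming the reference.** The reference is the posterior mean of the models. With high probability, the information of the target against these references sums to at most $L$ over the whole run (Lemma 2).

**Step 2. Finding a plan.** A threshold splits the library in one of at most $k+1$ ways. For each split, (1) and (2) form a linear program in $(d,q)$. Doubling $N$ removes the need to know $n^*$.

**Step 3. Querying the target.** Each plan is used for a single query, after which the reference is updated.

**Step 4. Choosing what to transfer.** By (2), at most $NL$ rounds can have a threshold below $V^*_{\theta^*}$. Deleting the lowest thresholds removes all of them. In the other rounds, (1) controls the loss.

### 3.2 Sample Complexity Analysis

Let $\Phi(n)=n+\sqrt{Hn}/\epsilon$.

**Theorem 1.** *PTLP is efficient. On every library and for every target, it makes at most*
$$O\Big(\Phi\big(n^*(\epsilon)+H\big)\log\frac k\delta\Big)$$
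*queries. With probability at least $1-\delta$, it returns a policy with $\rho_{\theta^*}(\hat\pi)\le2\epsilon$.*

The proof is in Appendix A, and the hidden constant is absolute. Note that $H/\epsilon^2$ is the cost of evaluating one policy by rollouts. When $n^*$ exceeds this cost, PTLP is within a factor $O(\log(k/\delta))$ of the optimum. When $H\le n^*\le H/\epsilon^2$, it pays the geometric mean of the two quantities. For per-step rewards in $[0,1]$, the threshold becomes the familiar $H^3/\epsilon^2$.

The proof runs the optimal agent inside the reference MDP and averages its behavior into a plan. The square root can be understood as follows. After averaging, the policy may make errors of size $\xi$ on a fraction $\epsilon/\xi$ of its episodes. Repeating the optimal agent's queries exposes such errors at cost $n^*\xi/\epsilon$. Simulating the policy exposes them at cost $H/(\xi\epsilon)$. The smaller of these costs is largest at $\xi=\sqrt{H/n^*}$.

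### 3.3 Discussion

Small changes to the plan cover the all-state criterion and remove the generative model.

**Theorem 2.** *There are efficient agents with the following guarantees, where the loss bounds hold with probability at least $1-\delta$.*

*(a) With $O\big((1+n^*_\infty(\epsilon)/\epsilon)\log(k/\delta)\big)$ queries, the agent returns a stochastic Markov policy with $\rho^\infty_{\theta^*}(\hat\pi)\le2H\epsilon$.*

*(b) With $O\big(H^2(n+\sqrt n/\epsilon)\log(k/\delta)\big)$ online episodes, where $n=n^*_{\rm on}(\epsilon)+1$, the agent returns a policy with $\rho_{\theta^*}(\hat\pi)\le2\epsilon$.*

Theorem 1 also tolerates small model errors. Suppose the target lies outside the library, but some $\theta$ has information at most $\gamma$ against it at every pair. Let PTLP skip its update after an outcome of probability zero. The query bound $Q$ still holds, because Lemma 4 applies to every reference. By Lemma 1, the failure probability grows by at most $\sqrt{10\gamma Q}$ and the loss by at most $2\sqrt{10\gamma H}$.

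## 4. Limits of Efficient Transfer

We now show that the terms $\sqrt{Hn^*}/\epsilon$ and $n^*_\infty/\epsilon$ are forced by the limit on computation.

**Assumption 1.** *No bounded-error randomized algorithm decides 3SAT on formulas with $m$ clauses in time $2^{O(m^{7/8})}$.*

This is a randomized form, for one fixed exponent, of the Almost-Exponential Time Hypothesis stated in the revised version of Manurangsi (2017). We do not assume the Exponential Time Hypothesis.

Call a library *$(n,\epsilon)$-easy* if some agent with unlimited computation and at most $n$ queries has the following property. For every target, with probability at least $1-\epsilon^2$, it returns a deterministic policy that is exactly optimal in every state. Such a library has $n^*(\epsilon^2)\le n^*_\infty(\epsilon^2)\le n$.

**Theorem 3.** *Let Assumption 1 hold. Fix $c,\zeta>0$ and rationals $\alpha>\beta\ge0$. No efficient agent achieves any of the following with probability at least $9/10$ for every target.*

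*(a) When $\alpha<2+\beta$: loss $\rho_{\theta^*}\le\epsilon$ with at most*
$$\epsilon^{-1-(\alpha+\beta)/2+\zeta}\log^c|\mathcal L|$$
*queries, for all small $\epsilon$ and all $(\epsilon^{-\alpha},\epsilon)$-easy libraries with $H\le2\epsilon^{-\beta}$.*

*(b) Loss $\rho^\infty_{\theta^*}\le\epsilon$ with at most $\epsilon^{-1-\alpha+\zeta}\log^c|\mathcal L|$ queries, for all small $\epsilon$ and all $(\epsilon^{-\alpha},\epsilon)$-easy libraries with $H=2$.*

*(c) A deterministic policy with $\rho^\infty_{\theta^*}\le1/100$ with at most $(n\log|\mathcal L|)^c$ queries, for all $n$ and all $(n,1/100)$-easy libraries with $H=2$, even when $n$ is given.*

*For $\beta=0$, part (a) also holds if both the efficient agent and the unlimited agent use online episodes.*

With $n=\epsilon^{-\alpha}$ and $H\approx\epsilon^{-\beta}$, the budget in (a) is $\epsilon^\zeta\sqrt{Hn}/\epsilon$ up to logarithms. So Theorem 1 has the right exponents in $n$, $H$ and $\epsilon$ throughout the range $H<n<H/\epsilon^2$. Likewise, both parts of Theorem 2 have the right exponents at constant horizon.

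The proof, in Appendix B, builds a library from a graph. In each of many states, the agent must pick a small clique, and each task penalizes a small fraction of the vertices. If the graph has a large clique, all states can draw on the same few vertices, and it suffices to test those. If all small subgraphs are sparse, every policy depends on so many vertices that it fails on a quarter of the tasks. An efficient agent with few queries would tell these cases apart.

## 5. Transfer Across Sequentially-Related Tasks

Suppose that the tasks follow a known Markov chain with positive transition probabilities. Applying the transition matrix to the final posterior of one task gives the prior $w$ of the next. Then $w_{\min}$ is at least the smallest transition probability.

Let $\bar n(w,\epsilon)$ be the infimum of the expected number of queries under $\theta^*\sim w$, over all agents with expected loss at most $\epsilon$ on every task. It can be much smaller than $n^*(\epsilon)$.

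We change Step 2 as follows. Before each doubling of $N$, look for a pair $x$ with
$$\textstyle\sum_\theta w_t(\theta)\mathcal I_\theta(x)\ge1/N.\tag{3}$$
If one exists, query it, update the posterior, and start the next round with $N$ and $\mathcal D$ unchanged.

**Theorem 4.** *For every target, the modified algorithm returns a policy with $\rho_{\theta^*}(\hat\pi)\le2\epsilon$ with probability at least $1-\delta$. Under $\theta^*\sim w$, its expected number of queries is*
$$O\Big(L\cdot\Phi\big(H+L\,\bar n(w,\epsilon)\big)\Big).$$
*Round $t$ takes time polynomial in $t$, the input length and $1/\epsilon$.*

The proof is in Appendix C. The comparison is made task by task, against the best agent holding the same prior. We make no claim against agents that spend queries on one task to prepare for later ones.

## 6. Related Works

The closest work is Tirinzoni et al. (2020), which builds on Dyagilev et al. (2008) and Brunskill & Li (2013). It treats discounted tasks and also learns the library, whereas we treat finite-horizon tasks and take the library as given. Its bound has a factor equal to the smaller of $k$ and the number of pairs. Mutti & Tamar (2024) obtain regret sublinear in $k$ under identifiability conditions. None of these works competes with the optimum of an arbitrary library.

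Identifying a hypothesis with the fewest noiseless tests is NP-hard (Hyafil & Rivest, 1976) and has logarithmic approximations (Kosaraju et al., 1999). Extensions handle an explicit list of overlapping decisions (Javdani et al., 2014) and noisy tests under separation (Gan et al., 2021). Our decisions are policies, which cannot be listed. Even optimizing one policy over several known MDPs is hard (Steimle et al., 2021). The instance-dependent methods that descend from Chernoff (1959), including the efficient algorithm of Kone & Jamieson (2026), aim at optimality as $\delta\to0$.

Our algorithm follows the estimation-to-decisions scheme of Foster et al. (2021). Foster et al. (2023) characterize the PAC complexity of a finite class, up to logarithms, by a constrained decision-estimation coefficient. From these papers we take the mixture reference, the online estimation bound, and the idea of running a competitor inside the reference. Their constrained program is non-convex and ranges over distributions on all policies. Our contribution is a polynomial-size relaxation, a bound on what it loses, and a proof that this loss is necessary. Brukhim et al. (2025) show that a succinctly described bandit class of exponential size can be computationally hard. Our libraries are explicit tables, and our lower bounds have matching algorithms.

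Several tools come from elsewhere. Planning in a mean MDP with an exploration bonus appears in Sorg et al. (2010) and Hao & Lattimore (2022). Lemma 1 rests on the subadditivity of the Hellinger distance (Jayram, 2009), and Lemma 3 uses a total-variance argument as in Azar et al. (2013). The graph of Lemma 6 is a variant of that of Manurangsi (2017), subsampled as in Chalermsook et al. (2017). Manurangsi et al. (2021) obtain a similar gap from a planted-clique hypothesis. Lemma 7 is a standard sampler property (Zuckerman, 1997). We prove all these lemmas in the forms we need.

## 7. Conclusion

We determined, under Assumption 1, the exponents of the sample complexity that an efficient agent can guarantee relative to the optimum of its library. Such an agent can realize, up to a logarithm, all the savings that the library offers down to the cost of evaluating one policy. Below that cost, it can guarantee only the square root of the remaining savings.

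Several points remain open. We did not determine the logarithmic factors, the exact rate for $n^*<H$, or whether the factor $H$ in the accuracy of Theorem 2(a) is needed. It would also be interesting to derive Theorem 3 from $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## References

- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Brukhim, N., Pacchiano, A., Dudík, M., and Schapire, R. On the hardness of bandit learning. *COLT*, 2025.
- Brunskill, E. and Li, L. Sample complexity of multi-task reinforcement learning. *UAI*, 2013.
- Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., and Trevisan, L. From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. *FOCS*, 2017.
- Chernoff, H. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.
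- Dinur, I. The PCP theorem by gap amplification. *JACM*, 2007.
- Dyagilev, K., Mannor, S., and Shimkin, N. Efficient reinforcement learning in parameterized models: discrete parameter case. *EWRL*, 2008.
- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Foster, D. J., Golowich, N., and Han, Y. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
- Gan, K., Jia, S., and Li, A. Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*, 2021.
- Hao, B. and Lattimore, T. Regret bounds for information-directed reinforcement learning. *NeurIPS*, 2022.
- Hyafil, L. and Rivest, R. L. Constructing optimal binary decision trees is NP-complete. *Information Processing Letters*, 1976.
- Javdani, S., Chen, Y., Karbasi, A., Krause, A., Bagnell, J. A., and Srinivasa, S. Near optimal Bayesian active learning for decision making. *AISTATS*, 2014.
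- Jayram, T. S. Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*, 2009.
- Kone, C. and Jamieson, K. Optimal posterior sampling for policy identification in tabular Markov decision processes. arXiv:2605.03921, 2026.
- Kosaraju, S. R., Przytycka, T. M., and Borgstrom, R. On an optimal split tree problem. *WADS*, 1999.
- Manurangsi, P. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*, 2017. Revised version: arXiv:1611.05991, 2026.
- Manurangsi, P., Rubinstein, A., and Schramm, T. The strongish planted clique hypothesis and its consequences. *ITCS*, 2021.
- Mutti, M. and Tamar, A. Test-time regret minimization in meta reinforcement learning. *ICML*, 2024.
- Sorg, J., Singh, S., and Lewis, R. L. Variance-based rewards for approximate Bayesian reinforcement learning. *UAI*, 2010.
- Steimle, L. N., Kaufman, D. L., and Denton, B. T. Multi-model Markov decision processes. *IISE Transactions*, 2021.
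- Tirinzoni, A., Poiani, R., and Restelli, M. Sequential transfer in reinforcement learning with a generative model. *ICML*, 2020.
- Zuckerman, D. Randomness-optimal oblivious sampling. *Random Structures & Algorithms*, 1997.

## A. Analysis of the PTLP Algorithm

### A.1 Definitions

Bars denote probabilities, expectations and values in the reference. We write $\mathbb E[Z;E]$ for $\mathbb E[Z\mathbf 1_E]$. Let $h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$ and $h^2_\theta(x)=h^2(p_\theta(\cdot|x),\bar p(\cdot|x))$. Since $a+b\le(\sqrt a+\sqrt b)^2\le2(a+b)$, we have
$$h_\theta^2(x)\le\mathcal I_\theta(x)\le2h^2_\theta(x).$$
Also $\mathcal I_\theta(x)\le2$. When an agent is run in a reference outside the library, we extend its behavior arbitrarily, within its budget, to transcripts that no task can produce.

### A.2 Information Inequalities

**Lemma 1 (Change of measure).** *Let $p_\theta$ and $\bar p$ be any two MDPs on the same spaces. Consider an agent with at most $n$ queries, and let $\omega(x)$ be its expected number of queries to $x$ under $\bar p$. For every function $f\in[0,B]$ of its transcript and output,*
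$$\bar{\mathbb E}f\le1.1\,\mathbb E_\theta f+110B\,\mathcal I_\theta(\omega),\qquad|\bar{\mathbb E}f-\mathbb E_\theta f|\le B\sqrt{10\,\mathcal I_\theta(\omega)}.$$

*Proof.* Let $h$ be the Hellinger distance between the two laws of the transcript and output. The triangle inequality in $\ell_2$ gives $\sqrt{\bar{\mathbb E}f}\le\sqrt{\mathbb E_\theta f}+\sqrt B\,h$. Hence $\bar{\mathbb E}f\le1.1\,\mathbb E_\theta f+11Bh^2$. The total variation distance is at most $h$. It therefore suffices to prove $h^2\le10\,\mathcal I_\theta(\omega)$.

Let $\Lambda_t=\prod_{i\le t}\sqrt{p_\theta(y_i|x_i)/\bar p(y_i|x_i)}$, kept constant after the agent stops. Then $h^2=2-2\bar{\mathbb E}\Lambda_n$. Given the past and $x_t$, the mean of $\Lambda_t$ is $\Lambda_{t-1}(1-h^2_\theta(x_t)/2)$. Let $\tau$ be the first $t$ with $\Lambda_t\ge2$, or $n$ if there is none. Then
$$a:=2-2\bar{\mathbb E}\Lambda_\tau=\bar{\mathbb E}\sum_{t\le\tau}\Lambda_{t-1}h^2_\theta(x_t)\le2\,\mathcal I_\theta(\omega).$$
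As $\Lambda_t^2$ is a supermartingale, $\bar{\mathbb E}(\Lambda_\tau-1)^2\le a$. For $\lambda\ge2$ we have $\lambda\le2(\lambda-1)^2$, so
$$\bar{\mathbb E}[\Lambda_\tau-\Lambda_n]\le\bar{\mathbb E}[\Lambda_\tau;\Lambda_\tau\ge2]\le2a.$$
Thus $h^2\le a+4a\le10\,\mathcal I_\theta(\omega)$. ∎

**Lemma 2 (Total information).** *Fix the target. Suppose that $x_t$ has conditional law $q_t$ given the past, and that $w_t$ and $\bar p_t$ are updated as in Algorithm 1. Let $I_t=\mathcal I_{\theta^*}(q_t)$, computed against $\bar p_t$. With probability at least $1-\delta$, we have $\sum_tI_t\le L$.*

*Proof.* By Bayes' rule, $\prod_{i\le t}\bar p_i(y_i|x_i)=\sum_\theta w(\theta)\prod_{i\le t}p_\theta(y_i|x_i)$. Therefore
$$\Lambda_t:=\prod_{i\le t}\sqrt{\bar p_i(y_i|x_i)/p_{\theta^*}(y_i|x_i)}\ge\sqrt{w_{\min}}.$$
The conditional mean of $\Lambda_t/\Lambda_{t-1}$ is $1-\frac12\sum_xq_t(x)h^2_{\theta^*}(x)\le e^{-I_t/4}$. So $\Lambda_t\exp(\frac14\sum_{i\le t}I_i)$ is a nonnegative supermartingale. By Ville's inequality, it never exceeds $1/\delta$ with probability at least $1-\delta$. Taking logarithms gives the claim. ∎

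### A.3 Lemmas

The next lemma shows that $U_\theta$ approximates the loss, with no factor of $H$.

**Lemma 3 (Linear surrogate).** *If the Markov policy $\pi$ has occupancy $d$ in the reference, then*
$$|V^\pi_\theta-\bar V^\pi|\le\sqrt{10\,\mathcal I_\theta(d)},\qquad\rho_\theta(\pi)\le U_\theta(d)\le\tfrac{11}9\rho_\theta(\pi)+223\,\mathcal I_\theta(d).$$

*Proof.* The first claim is Lemma 1 applied to the return of one rollout.

For the second, write $g=g_\theta(d)$ and $I=\mathcal I_\theta(d)$. Let $W(s)=V^*_\theta(s)-V^\pi_\theta(s)$ and $W(s,a)=V^*_\theta(s)-Q^\pi_\theta(s,a)$. Both lie in $[0,1]$, and $W(s)=\sum_a\pi(a|s)W(s,a)$. Set $W=0$ after the last layer.

Let $p_\theta W(x)$ and $\bar pW(x)$ be the means of $W$ at the state following $x$ in the two models. Let $\sigma^2(x)$ be its variance in the reference, and put $\Delta(x)=p_\theta W(x)-\bar pW(x)$. The Bellman equations give
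$$W(x)-\bar pW(x)=g_\theta(x)+\Delta(x).\tag{4}$$
Summed against $d$, the left side telescopes to $\rho_\theta(\pi)$. Hence $|\rho_\theta(\pi)-g|\le E$, where $E=\sum_xd(x)|\Delta(x)|$.

To bound $E$, center $W$ at $\bar pW(x)$ and use the identity $p-\bar p=2\sqrt{\bar p}(\sqrt p-\sqrt{\bar p})+(\sqrt p-\sqrt{\bar p})^2$. By Cauchy–Schwarz,
$$|\Delta(x)|\le2\sigma(x)h_\theta(x)+h^2_\theta(x).$$
The flow constraints and Jensen's inequality give $\sum_xd(x)\,\bar p(W^2)(x)\le\sum_xd(x)W(x)^2$. Together with (4), this yields
$$\sum_xd(x)\sigma^2(x)\le\sum_xd(x)\big(W(x)^2-(\bar pW(x))^2\big)\le2(g+E).$$
Consequently,
$$E\le2\sqrt{2(g+E)I}+I\le\tfrac1{20}(g+E)+41I,$$
so $E\le g/10+100I$. We obtain $0.9g-100I\le\rho_\theta(\pi)\le1.1g+100I$, which implies both inequalities. ∎

The main lemma turns any agent into a plan. For use in Appendix C, we allow the agent to abstain.

**Lemma 4 (Existence of a plan).** *Let $n\ge H$ and $C_0=32000$. Suppose an agent makes at most $n$ queries and then either answers (event $A$) or abstains. Suppose also that $\mathbb E_\theta[\rho_\theta(\hat\pi);A]\le\epsilon$ for all $\theta$. Then every reference with $\bar{\mathbb P}(A)\ge19/20$ has a plan of every level $N\ge C_0\Phi(n)$.*

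*Proof.* In a layered MDP, every policy is a mixture of deterministic Markov policies. By sampling from this mixture, we may assume that $\hat\pi$ is deterministic.

**The plan.** Run the agent in the reference. Let $\omega$ be its expected query counts and $\hat d$ the reference occupancy of $\hat\pi$. Let $z$ be the largest number for which the event $A^+=A\cap\{\bar V^{\hat\pi}\ge z\}$ has probability at least $9/10$. Since $\hat\pi$ takes finitely many values, $z$ exists, and $A^-=A\cap\{\bar V^{\hat\pi}\le z\}$ has probability at least $1/20$. Define
$$\xi=\max\{\epsilon,\sqrt{H/n}\}\le1,\qquad v=z+100\xi,\qquad d=\bar{\mathbb E}[\hat d\mid A^+],\qquad u=\bar{\mathbb E}[\hat d;A].$$
By convexity, $d$ is an occupancy. Let $q$ be proportional to $\omega+u/\xi^2$. This vector has total mass at most $n+H/\xi^2\le2n$, so
$$\mathcal I_\theta(\omega)+\mathcal I_\theta(u)/\xi^2\le2n\,\mathcal I_\theta(q).\tag{5}$$

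Fix $\theta$. On $A$, write $\rho=\rho_\theta(\hat\pi)$ and $D=\sqrt{10\,\mathcal I_\theta(\hat d)}$. Then $\bar{\mathbb E}[D^2;A]=10\,\mathcal I_\theta(u)$, and Lemma 3 gives $|V_\theta^{\hat\pi}-\bar V^{\hat\pi}|\le D$.

**Tasks with $V^*_\theta\le v$.** On $A^+$ we have $\rho\le100\xi+D$. Hence
$$\rho\le\min\{\rho,101\xi\}+(D-\xi)_+\le\min\{\rho,101\xi\}+D^2/\xi.$$
Apply Lemma 1 to $f=\min\{\rho,101\xi\}\mathbf 1_A$ to obtain
$$\bar{\mathbb E}[\rho;A^+]\le1.1\,\epsilon+11110\,\xi\,\mathcal I_\theta(\omega)+10\,\mathcal I_\theta(u)/\xi.$$
By the linearity of $U_\theta$, Lemma 3 and (5),
$$U_\theta(d)\le\tfrac{10}9\Big(\tfrac{11}9\bar{\mathbb E}[\rho;A^+]+223\,\mathcal I_\theta(u)\Big)\le1.5\,\epsilon+C_0\,n\xi\,\mathcal I_\theta(q).$$
Since $n\xi\le\epsilon\Phi(n)$, condition (1) holds.

**Tasks with $V^*_\theta>v$.** On $A^-$ we have $\rho\ge100\xi-D$. So either $D\ge\xi$ or $\rho\ge99\epsilon$. Markov's inequality gives $\mathbb P_\theta(A,\rho\ge99\epsilon)\le1/99$. Applying Lemma 1 to this event, and Markov's inequality to $D^2$, we get
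$$\tfrac1{20}\le\tfrac1{90}+110\,\mathcal I_\theta(\omega)+10\,\mathcal I_\theta(u)/\xi^2\le\tfrac1{90}+220\,n\,\mathcal I_\theta(q).$$
Thus $6000\,n\,\mathcal I_\theta(q)\ge1$, and condition (2) holds. ∎

**Lemma 5 (Correctness).** *On the event of Lemma 2, the returned policy has loss at most $2\epsilon$.*

*Proof.* Let $N$ be the final level. A plan of a lower level is also a plan of level $N$. Each entry with $v_t<V^*_{\theta^*}$ has $I_t\ge1/N$, so there are at most $NL$ such entries. They have the smallest thresholds and are all deleted.

Each of the $2NL$ remaining entries satisfies $\rho_{\theta^*}(\pi_{d_t})\le1.5\epsilon+\epsilon NI_t$, by (1) and Lemma 3. Their average loss is at most $1.5\epsilon+\epsilon NL/(2NL)=2\epsilon$. ∎

### A.4 Sample Complexity Bounds

**Proof of Theorem 1.** Apply Lemma 4 to an optimal agent, with $n=n^*(\epsilon)+H$. This agent never abstains, so every reference has a plan of every level $N\ge C_0\Phi(n)$. The final level is therefore at most $2C_0\Phi(n)$, and the number of queries is $3NL$. Lemmas 2 and 5 give the loss bound.

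In round $t$, all coefficients are rational, with length polynomial in $t$ and the input length. Testing a level takes at most $k+1$ linear programs of polynomial size. So the algorithm is efficient. ∎

**Proof of Theorem 2(a).** Redefine a plan as a Markov policy $\pi$ and a distribution $q$ such that
$$\textstyle\sum_a\pi(a|s)g_\theta(s,a)\le1.5\,\epsilon+\epsilon N\,\mathcal I_\theta(q)\qquad\text{for all }s,\theta.$$
This is a linear program. To show feasibility, take an optimal agent with $n=n^*_\infty(\epsilon)$ queries. Let $\hat\pi(\cdot|s)$ be the law of the first action of its output when started at $s$. The quantity $\sum_a\hat\pi(a|s)g_\theta(s,a)$ lies in $[0,1]$ and is at most $\rho^\infty_\theta(\hat\pi)$. By Lemma 1, its mean in the reference is at most $1.1\epsilon+110\,\mathcal I_\theta(\omega)$. So $\pi=\bar{\mathbb E}\hat\pi$ and $q\propto\omega$ form a plan whenever $N\ge110n/\epsilon$. If $\omega=0$, any $q$ works.

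When $|\mathcal D|=3NL$, return the state-by-state average of all recorded policies. On the event of Lemma 2, its expected gap in every state is at most $1.5\epsilon+\epsilon/3\le2\epsilon$. The loss from a state is the expected sum of at most $H$ gaps, so it is at most $2H\epsilon$. ∎

**Proof of Theorem 2(b).** In Definition 3, let $q$ range over the occupancies of the reference. Take an optimal online agent and pad it to exactly $n$ episodes. In the proof of Lemma 4, both $\omega/n$ and $u$ are now occupancies. Take $\xi=\max\{\epsilon,n^{-1/2}\}$ and
$$q=\frac{\omega+u/\xi^2}{n+1/\xi^2}.$$
Then $q$ is an occupancy and (5) holds. The rest of that proof gives a plan whenever $N\ge C_0(n+\sqrt n/\epsilon)$.

In round $t$, play $\pi_{q_t}$ for one episode. Update $w_t$ using only the transition from one uniformly random layer. Let $q'_t$ be the occupancy of $\pi_{q_t}$ in the target. The retained pair has law $q'_t/H$, so Lemma 2 gives $\sum_t\mathcal I_{\theta^*}(q'_t)\le HL$ with probability at least $1-\delta$.

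It remains to pass from $q'_t$ to $q_t$. Let $f\in[0,2H]$ be the sum of $\mathcal I_{\theta^*}(x)$ along the episode. The proof of Lemma 1 gives $\bar{\mathbb E}f\le1.1\,\mathbb E_{\theta^*}f+22Hh^2$. With the two models exchanged, it also gives $h^2\le10\,\mathcal I_{\theta^*}(q'_t)$. Thus $\mathcal I_{\theta^*}(q_t)\le222H\,\mathcal I_{\theta^*}(q'_t)$. Replace $L$ by $222H^2L$ in the algorithm and conclude by Lemma 5. ∎

## B. Analysis of the Lower Bounds

### B.1 Supporting Lemmas

We use the nearly linear PCP theorem of Dinur (2007), in the following form. There are constants $\epsilon_0,d_0>0$ and a polynomial-time map from 3CNF formulas with $m$ clauses to 3CNF formulas with $O(m\,\mathrm{polylog}\,m)$ clauses, in which each variable occurs at most $d_0$ times. Satisfiable formulas map to satisfiable formulas. If the input is unsatisfiable, every assignment violates at least an $\epsilon_0$ fraction of the output clauses.

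In this appendix, $m$ is large, $r=2^{\lceil\log_2m\rceil^2}$ and $W=2^{\lceil\log_2m\rceil^3}$. So $r$ exceeds every fixed power of $m$, and $W$ exceeds every fixed power of $r$.

**Lemma 6 (Clique or local sparsity).** *In randomized time $2^{O(m^{7/8})}$, one can map a 3CNF formula with $m$ clauses to a graph on a set $\mathcal V$ of at most $2^{m^{7/8}}$ vertices, with vertex colors in $[r]$. With probability $1-o(1)$, the following hold.*

*(i) If the formula is satisfiable, some clique has one vertex of each color.*

*(ii) Otherwise, every nonempty set of at most $W$ vertices contains a vertex with at most $m^4$ neighbors in the set.*

*Proof.* Apply the PCP theorem, and let $\ell$ be the number of variables occurring in the output. By taking disjoint copies, we may assume $m\le\ell\le m\,\mathrm{polylog}\,m$. Call a set of literals *legal* if it contains no complementary pair and does not contain the negations of all the literals of a clause.

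Let $p=1/\lceil\ell^{1/7}\rceil$ and $\sigma=(1-p)^\ell$. Create $\lceil r^2/\sigma\rceil=e^{O(\ell^{6/7})}$ vertices. Independently, give each vertex $u$ a uniform color and a set $A_u$ that includes each of the $2\ell$ literals independently with probability $p$. Join $u$ and $u'$ if $A_u\cup A_{u'}$ is legal.

**Satisfiable case.** The vertices whose sets lie inside a fixed satisfying assignment form a clique. Each vertex belongs to it with probability $\sigma$. So some color is missing with probability at most $re^{-r}$.

**Unsatisfiable case.** Extend a legal set to a full assignment. At least $\epsilon_0\ell/3$ clauses are violated, and each contains a variable that the set left unassigned. Hence legal sets have at most $(1-c_0)\ell$ literals, where $c_0=\epsilon_0/(3d_0)$. Put
$$j=\lfloor c_0p^2\ell/12\rfloor,\qquad\psi=c_0p^3\ell/6=\Theta(\ell^{4/7}),\qquad D=\lceil6\ell/\psi\rceil=\Theta(\ell^{3/7}).$$

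Consider a set $B$ of $\ell+j$ literals. Repeatedly remove illegal subsets of size at most $3$ until the rest is legal. This produces at least $c_0\ell/3$ disjoint illegal subsets. By independence,
$$\mathbb P(A_u\text{ is legal and }A_u\subseteq B)\le(1-p)^{\ell-j}(1-p^3)^{c_0\ell/3}\le\sigma e^{2pj-2\psi}\le\sigma e^{-\psi}.\tag{6}$$
The same bound holds for smaller sets $B$.

First, with probability $1-o(1)$, the sets of any $D$ distinct vertices cover at least $\ell-j$ literals. Indeed, a union bound over the vertices and over the sets of $\ell-j$ literals bounds the failure probability by
$$4^\ell\big(|\mathcal V|(1-p)^{\ell+j}\big)^D\le4^\ell(2r^2e^{-pj})^D\le4^\ell e^{-\psi D/3}\le4^\ell e^{-2\ell}.$$

Next, fix a set $Z$ of $z$ vertices, with $1\le z\le W$. Condition on their literal sets, and suppose these have the covering property. Let $u\notin Z$ be adjacent to $D$ given vertices of $Z$. Then $A_u$ is legal and avoids the negations of at least $\ell-j$ literals, so (6) applies. The expected number of vertices outside $Z$ with at least $D$ neighbors in $Z$ is therefore at most
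$$|\mathcal V|W^D\sigma e^{-\psi}\le2r^2W^De^{-\psi}\le e^{-2},$$
because $D\log W=o(\psi)$. These events are conditionally independent across vertices. So there are $\ell z$ or more such vertices with probability at most $e^{-2\ell z}$. There are at most $|\mathcal V|^z\le e^{\ell z}$ choices of $Z$. Thus, with probability $1-o(1)$:

$(\ast)$ For every $Z$ with $1\le|Z|\le W$, fewer than $\ell|Z|$ vertices outside $Z$ have at least $D$ neighbors in $Z$.

Finally, suppose that a nonempty set $Y$ of at most $W$ vertices has minimum degree above $m^4\ge\ell^3$. Form $Z$ by keeping each vertex of $Y$ with probability $1/(8\ell)$. Each vertex of $Y$ has at least $\ell^2/8$ neighbors in $Z$ in expectation. By the Chernoff bound, all have at least $D$, except with probability $We^{-\ell^2/64}=o(1)$. By Markov's inequality, $|Z|\le|Y|/(4\ell)$ with probability at least $1/2$. For a set $Z$ with both properties, $(\ast)$ gives $|Y|\le(\ell+1)|Z|\le|Y|/2$, a contradiction. ∎

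Let $J=\lceil16\ln|\mathcal V|\rceil$. For an integer $M$, draw independent uniformly random maps $\phi_1,\dots,\phi_J:\mathcal V\to[M]$. We call the elements of $[J]\times[M]$ *cells*. The cells of a vertex $u$ are the $J$ pairs $(j,\phi_j(u))$.

**Lemma 7 (Sampling).** *With probability $1-o(1)$, for every set $\mathcal B$ of at most $JM/4$ cells, fewer than $16M$ vertices have at least half of their cells in $\mathcal B$.*

*Proof.* Fix $\mathcal B$. By Hoeffding's inequality, each vertex has this property with probability at most $e^{-J/8}$, independently of the others. A union bound gives a failure probability of at most $2^{JM}|\mathcal V|^{16M}e^{-2JM}\le(2/e)^{JM}$. ∎

### B.2 The Hard Library

The construction has four parameters: a horizon $H\ge2$, a number of copies $G\ge1$, a penalty $\eta\in(0,1]$, and $M=r^{\kappa-1}$ for a constant integer $\kappa\ge2$. Put $n_0=GH/\eta^2$.

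The tasks are the triples $\theta=(i,j,b)\in[G]\times[J]\times[M]$, so $k=GJM$. The first layer consists of the states $(i,c_1,\dots,c_\kappa)\in[G]\times[r]^\kappa$, and $\mu$ is uniform. We call $i$ the *copy* of the state. Each of these states has three kinds of actions, which are good or bad depending on the task $\theta=(i,j,b)$.

- **Tuples.** There is one action for each $(u_1,\dots,u_\kappa)$ with colors $c_1,\dots,c_\kappa$ whose entries are pairwise equal or adjacent. It is bad if the state is in copy $i$ and some entry has the cell $(j,b)$. Otherwise it is good.
- **Fallbacks.** There is one action for each cell. It is good if the state is in copy $i$ and the cell is $(j,b)$. Otherwise it is bad.
- **Probes.** There is one action for each vertex $u$, and it is always bad. It pays nothing and leads to a zero-reward sink. If $u$ has the cell $(j,b)$, then with probability $1/n_0$ this sink is one labeled $\theta$. Otherwise it is an unlabeled sink.

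At each state, every tuple and fallback starts its own chain of states, with one action per state. Every step, including the first, pays $1/H$. After each step, the agent falls into the unlabeled sink with probability $\nu_0=1/(4H)$ if the action is good, and $\nu_1=(1+\eta)/(4H)$ if it is bad.

A chain with parameter $\nu$ has value $\frac1H\sum_{h=0}^{H-1}(1-\nu)^h$. Since $(1-\nu_1)^H\ge1/2$, a good action beats any bad action by at least
$$\frac1H\sum_{h=0}^{H-1}\frac{h(\nu_1-\nu_0)}2\ge\frac\eta{32}.\tag{7}$$
In task $(i,j,b)$, every first-layer state of copy $i$ has a good action, namely the fallback $(j,b)$.

**Lemma 8 (Satisfiable case).** *If Lemma 6(i) holds, then for every $\epsilon$ the library is $(n,\epsilon)$-easy with $n=r\lceil2n_0\ln(1/\epsilon)\rceil$. The same is true with online episodes.*

*Proof.* Probe each of the $r$ clique vertices $\lceil2n_0\ln(1/\epsilon)\rceil$ times. Each probe takes one query or one episode. If a label appears, return an optimal policy of the labeled task. Otherwise, at each first-layer state, play the tuple of clique vertices with the required colors.

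If no clique vertex has the target's cell, all these tuples are good, so the policy is optimal. If one does, a label appears with probability at least $1-\epsilon^2$. ∎

We say that a policy *fails* on $(i,j,b)$ if, at a uniformly random first-layer state of copy $i$, it plays a bad action with probability above $1/(8M)$. By (7), failure has three consequences:

- $\rho^\infty_\theta>\eta/(256M)$;
- $\rho_\theta>\eta/(256M)$, if $G=1$;
- $\rho^\infty_\theta\ge\eta/32$, if the policy is deterministic.

**Lemma 9 (Unsatisfiable case).** *Suppose that Lemma 6(ii) and Lemma 7 hold. Consider any agent with at most $Mn_0/(1000\kappa)$ queries and a uniformly random target. The returned policy fails on the target with probability at least $0.15$.*

*Proof.* **Every policy fails on a quarter of the tasks.** Fix a policy and a copy $i$. Let $\mathcal B$ be the set of cells $(j,b)$ such that the policy fails on $(i,j,b)$, and suppose that $|\mathcal B|\le JM/4$. Let $Y$ be the set of vertices with at least half of their cells in $\mathcal B$. By Lemma 7, $|Y|<16M\le W$.

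By Lemma 6(ii), we can order $Y$ so that each vertex has at most $m^4$ later neighbors. The entries of a tuple inside $Y$ lie among its earliest vertex and that vertex's later neighbors. So the number of such tuples is at most $16M(m^4+1)^\kappa\le r^\kappa/2$. Each tuple belongs to one state of the copy. Hence at least half of the states have no tuple inside $Y$.

At such a state, every action is bad for at least $J/2$ tasks $(i,j,b)$ with $(j,b)\notin\mathcal B$. For a tuple, this holds because it has an entry outside $Y$. A fallback or a probe is bad for all but at most one of the at least $3JM/4$ cells outside $\mathcal B$.

Now sum the probability of a bad action over the cells outside $\mathcal B$. By the previous paragraph, the sum is at least $J/4$. By the definition of $\mathcal B$, it is at most $JM/(8M)=J/8$. This contradiction shows that $|\mathcal B|>JM/4$.

**The queries reveal little.** Let $\bar p$ be the MDP in which all tuples are good, all fallbacks are bad, and no label ever appears. A probe differs from $\bar p$ in $GJ$ tasks, each with information at most $2/n_0$. A pair on a chain differs from $\bar p$ in at most $\kappa J$ tasks, each with information at most
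$$(\nu_1-\nu_0)^2(2H+1)\le\eta^2/H=G/n_0.$$
So $\frac1k\sum_\theta\mathcal I_\theta(x)\le\kappa/(Mn_0)$ for every pair $x$. The agent's expected counts therefore satisfy $\frac1k\sum_\theta\mathcal I_\theta(\omega)\le1/1000$. By Lemma 1 and Jensen's inequality,
$$\frac1k\sum_\theta\mathbb P_\theta(\hat\pi\text{ fails on }\theta)\ge\frac1k\sum_\theta\bar{\mathbb P}(\hat\pi\text{ fails on }\theta)-\frac1{10}\ge\frac14-\frac1{10}.\qquad∎$$

### B.3 Main Result

**Proof of Theorem 3.** Choose an integer $K\ge\max\{3/\zeta,\,c+1\}$ such that $K\alpha$ and $K\beta$ are even integers. Let $s=K(\alpha-\beta)/2-1$, a nonnegative integer. In part (a) we have $s<K$. Set the parameters as follows.

| Part | $\epsilon$ | $H$ | $G$ | $\eta$ | $M$ | $n_0$ |
|---|---|---|---|---|---|---|
| (a) | $r^{-K}/256$ | $2r^{K\beta}$ | $1$ | $r^{-s}$ | $r^{K-s}$ | $2r^{K\alpha-2}$ |
| (b) | $r^{-K}/256$ | $2$ | $r^{K\alpha-2}$ | $1$ | $r^K$ | $2r^{K\alpha-2}$ |
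| (c) | $1/100$ | $2$ | $1$ | $1$ | $r^K$ | $2$ |

Since $\kappa$ is constant, the library can be built in time $2^{O(m^{7/8})}$. In particular, $\log^c|\mathcal L|=o(r)$.

In (a) and (b) we have $\epsilon=\eta/(256M)$, and in (c) we have $\epsilon<\eta/32$. So in each part, a failing policy violates the required loss bound.

If the formula is satisfiable, Lemma 8 shows that the library is easy. In (a) and (b), it gives $n=O(r^{K\alpha-1}\log r)\le\epsilon^{-\alpha}$. In (c), it gives $n=O(r)$.

Next, compare the query budgets in the theorem with $Mn_0$.

- In (a), put $\gamma=1+(\alpha+\beta)/2$. Then $Mn_0=2r^{K\gamma-1}$, while the budget is $o(r^{K\gamma-2})$.
- In (b), $Mn_0=2r^{K(1+\alpha)-2}$, while the budget is $o(r^{K(1+\alpha)-2})$.
- In (c), $Mn_0=2r^K$, while the budget is $o(r^{c+1})$.

For large $m$, each budget is below $Mn_0/(1000\kappa)$.

Suppose an efficient agent achieved one of the three guarantees. Given a formula, build the library and simulate the agent on a uniformly random target. Stop the run if it exceeds its time bound or query budget, and count this as an error. Also count an error if the output is not a policy of the required kind. Otherwise, compute its loss by dynamic programming, and count an error if the loss exceeds $\epsilon$.

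With probability $1-o(1)$, the conclusions of Lemmas 6 and 7 hold. The error probability is then at most $0.1$ for a satisfiable formula. By Lemma 9, it is at least $0.15$ for an unsatisfiable one. Repeating the simulation $m$ times decides satisfiability with probability $1-o(1)$ in time $2^{O(m^{7/8})}$. This contradicts Assumption 1.

For the online claim, $\beta=0$ gives $H=2$. Lemma 8 covers online agents, and each episode can be simulated with two queries, so the same argument applies. ∎

## C. Analysis of the Sequential Variant

**Proof of Theorem 4.** Lemma 2 holds for any query rule, so Lemma 5 gives the loss bound. The time per round is bounded as in Theorem 1. It remains to count queries.

**The final level.** Fix an agent with expected loss at most $\epsilon$ on every task. Let $n_\theta<\infty$ be its expected number of queries on task $\theta$. Put $Z_t=\sum_\theta w_t(\theta)n_\theta$.

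In round $t$, let $n=H+\lceil100Z_t\rceil$, and make this agent abstain if it needs more than $n$ queries. Take any $N\ge C_0\Phi(n)$. If the agent abstains with probability at most $1/20$ under $\bar p_t$, Lemma 4 gives a plan of level $N$. Otherwise, Markov's inequality and Lemma 1 give, for every $\theta$,
$$\tfrac1{20}\le1.1\,n_\theta/n+110\,\mathcal I_\theta(\omega).$$
Averaging over $w_t$ yields $\sum_\theta w_t(\theta)\mathcal I_\theta(\omega)\ge1/3000$. Since $\omega$ has mass at most $n$, some pair satisfies (3). In neither case is $N$ doubled. The final level therefore satisfies
$$N_{\rm fin}\le2C_0\,\Phi\big(H+1+100\sup_tZ_t\big).$$

Under $\theta^*\sim w$, the vector $w_t$ is the posterior. So $Z_t$ is a nonnegative martingale, bounded by $Z_1/w_{\min}$. Integrating the maximal inequality $\mathbb P(\sup_tZ_t\ge a)\le Z_1/a$ gives
$$\mathbb E\sup_tZ_t\le Z_1\big(1+\ln(1/w_{\min})\big).$$
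Since $\Phi$ is concave and increasing with $\Phi(0)=0$, we get $\mathbb EN_{\rm fin}=O(\Phi(H+LZ_1))$.

**The number of rounds.** At most $3LN_{\rm fin}$ rounds use a plan. For the other rounds, recall that
$$\mathcal I_\theta(x)\le2h^2_\theta(x)\le2\,\mathrm{KL}\big(p_\theta(\cdot|x)\,\|\,\bar p_t(\cdot|x)\big).$$
The $w_t$-average of this divergence is the expected decrease in posterior entropy caused by querying $x$. So a query that satisfies (3) lowers the entropy by at least $1/(2N)$ in expectation. No query raises the entropy in expectation, and the entropy lies in $[0,\ln k]$.

Given that level $N$ is reached, the expected number of queries of type (3) at that level is thus at most $2N\ln k$. Summing over the powers of two gives at most $4\ln k\cdot\mathbb EN_{\rm fin}$.

The expected total is $O(L\,\Phi(H+LZ_1))$. Taking the infimum over the comparison agent replaces $Z_1$ by $\bar n(w,\epsilon)$. ∎
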